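# $L_2$ Regularization Admits Lossless Sparsity When the Activation Is Straight Where It Is Steepest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks trained with an $L_2$ penalty often end with most of their units at zero. This has been observed for ReLU and ELU but hardly at all for tanh or sigmoid, while existing width bounds for this penalty rely on homogeneity of the activation. In this paper, we ask for which activations finitely many units are always optimal, however many are available. For a broad class of activations and at every depth, we prove that this holds if and only if the activation attains its steepest slope on an interval or at infinity. ELU, softplus, ReLU6 and hard-tanh satisfy the condition; tanh, sigmoid, GELU and SiLU do not. For the latter four, there are open sets of data on which every minimizer uses every unit, and the optimal value at width $m$ exceeds its limit by $\Theta(1/m)$. We also identify the infinite-width optimum exactly: on $N$ samples, it is a finite network with at most $N-1$ additional linear units per layer. Finally, we show that six samples can force any prescribed number of nonzero ELU units, so no bound in terms of sample size exists.

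## I. Introduction

Large neural networks are expensive to deploy, and removing whole units is a direct way to shrink them. This sometimes needs no special regularizer. Yaguchi *et al.* [1] and Mehta *et al.* [2] found that Adam with an ordinary $L_2$ penalty sends many weight vectors to zero.

Two tables in [1] motivate this paper. In Table III, ReLU networks with 500, 1000 and 2000 hidden units retain 291, 300 and 288 of them. In Table II, the fraction of zero units is 70% for ReLU and 77% for ELU, but 1.7% for tanh and 0% for sigmoid. The explanation offered there is that gradients vanish on the flat part of the activation. However, tanh and sigmoid have flat parts too.

There is a question that comes before the choice of optimizer: *for which activations does the $L_2$-regularized objective have a sparse optimum at all?* For positively homogeneous activations such as ReLU, the optimal value stops improving at a width of order $N^2$ [3], [4]. The proofs rescale units and apply Carathéodory's theorem, and the effect has been attributed to homogeneity [5]. They do not distinguish ELU from tanh.

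In this paper, we show that the deciding property is whether the activation is straight where it is steepest. If it is, finitely many units are optimal for every dataset and depth, under a mild regularity assumption. If it is not, some problems benefit indefinitely from more units. We determine the sharp rate of this improvement for the usual smooth activations and show that adding linear units eliminates it. The main tool replaces Carathéodory's theorem: an absolutely convergent series with terms in a tame set is also a finite sum of elements of that set.

Section II gives the setting and the construction with linear units. Section III states the results, which are proved in the appendices. We discuss earlier work in Section IV, give examples in Section V, and conclude in Section VI.

## II. Proposed Method

### A. Problem Setting

We use the objective of [1] for a fully connected network with $L\ge3$ layers and no normalization layers. For an input $x^{(1)}=u$, let

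$$z^{(l)}=W^{(l)\top}x^{(l-1)}+b^{(l)},\qquad x^{(l)}=\eta(z^{(l)}).$$

The output is $z^{(L)}$. The activation $\eta$ is nonconstant and Lipschitz, and $S$ denotes its least Lipschitz constant. The $N\ge2$ training inputs and their outputs form the rows of matrices $U$ and $Y$. The objective is

$$F=\mathcal L(Y)+\frac\lambda2\sum_{l=2}^L\|W^{(l)}\|_F^2,\qquad\lambda>0.\tag{1}$$

As in [1], biases are not penalized.

The loss $\mathcal L$ is continuous and nonnegative. We assume that $b\mapsto\mathcal L(Y+\mathbf 1b^\top)$ has a minimizer, which can be chosen bounded when $Y$ is bounded. This holds for the squared loss $\frac12\|Y-v\|^2$, and for softmax cross-entropy when every class occurs. A *problem* is a choice of $L$, $U$, $\mathcal L$ and $\lambda$.

Let $F_m$ be the infimum of (1) when every hidden layer has $m$ units. A unit is *zero* if its incoming weight vector vanishes. Its output is then constant and can be absorbed in the next biases, so deleting it does not increase $F$. Conversely, any network can be padded with zero units at no cost. Thus $F_m$ is nonincreasing and has a limit $F_\infty$.

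Following [3], we say that a problem has a *plateau* if $F_m=F_\infty$ for some finite $m$. A network with at most $k$ nonzero units per layer has $F\ge F_k$. A plateau therefore means that a bounded number of units can be kept with no loss in the objective. Without one, the number of nonzero units in a minimizer tends to infinity with $m$.

### B. Model Reduction

We propose to allow some hidden units to use the activation $z\mapsto Sz$, with their weights penalized as usual. We call these units *linear* and the resulting finite network *augmented*.

One linear unit stands for many ordinary ones. Suppose it has preactivation $z$ and outgoing weight vector $a$. Replace it by $k$ ordinary units, each with preactivation $b+z/\sqrt k$ and outgoing weights $\pm a/\sqrt k$, and add $\mp\sqrt k\,\eta(b)a$ to the next biases. This *splitting* preserves the penalty. Its effect on the function is to replace the activation $Sz$ by

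$$\eta_{k,b}(z)=\pm\sqrt k\left(\eta(b+z/\sqrt k)-\eta(b)\right).\tag{2}$$

It can be applied to all linear units in turn.

Choose points of differentiability $b$ with $\pm\eta'(b)\to S$, and for each take $k$ sufficiently large. Then (2) converges to $Sz$ uniformly on bounded sets. Hence

$$F_\infty\le F\quad\text{for every augmented network.}\tag{3}$$

Theorem III.2 will show that imitating linear units is the only reason why unbounded width can be needed.

## III. Theoretical Analysis

### A. Preliminaries

We call $\eta$ *tame* if it is definable in an o-minimal expansion of the real field [6]. This covers functions given by finitely many cases using arithmetic, $\exp$, $\log$ and $\operatorname{erf}$ [7], and so covers every activation named in this paper. We use two standard facts [6, Chs. 3 and 7]:

- A definable set is a finite disjoint union of connected definable $C^1$ submanifolds, called cells.
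- A definable function of one variable is piecewise $C^1$ and piecewise monotone, with finitely many pieces.

For tame Lipschitz $\eta$, the derivative therefore has one-sided limits everywhere, including at $\pm\infty$. A *corner* is one of the finitely many points where the two limits differ. We call $\eta$ *regular* if it is tame and is affine on each side of every corner, in some neighborhood of that corner. Tame $C^1$ activations and piecewise linear activations with finitely many pieces are regular.

Define the largest secant slope at scale $t$ by

$$\omega(t)=\sup_b\frac{|\eta(b+t)-\eta(b)|}{t}.$$

Our criterion is

$$\omega(t)=S\quad\text{for some }t>0.\tag{$\star$}$$

For tame $\eta$, this says that $\eta$ is affine with slope $\pm S$ on an interval, or that $|\eta'|\to S$ at $+\infty$ or $-\infty$. The two cases correspond to a maximizing sequence of $b$'s with or without a finite limit point.

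For quantitative results, we call a $C^1$ activation *peaked of order* $q>0$ if there are $z_*\in\mathbb R$ and $c_1,c_2>0$ such that, for all $z$,

$$1-c_2\kappa(z)\le\frac{\eta'(z)}S,\qquad\frac{|\eta'(z)|}S\le1-c_1\kappa(z),\tag{4}$$

where $\kappa(z)=\min(1,|z-z_*|)^q$. Tanh, sigmoid, GELU and SiLU are peaked of order 2. For each of them, $|\eta'|$ has a unique nondegenerate global maximum and smaller limits at infinity.

We write $P=I-\mathbf 1\mathbf 1^\top/N$ for the centering matrix and often use

$$\|Py\|^2=\frac1N\sum_{i<j}(y_i-y_j)^2.\tag{5}$$

In particular, $\|P\eta(z)\|\le S\|Pz\|$ for $z\in\mathbb R^N$.

Finiteness of the optimal network comes from the following lemma, which needs no convexity or scale invariance.

**Lemma III.1.** *Let $A\subset\mathbb R^d$ be definable, and let $a_1,a_2,\ldots\in A$ satisfy $\sum_k\|a_k\|<\infty$. Then $\sum_ka_k$ is a sum of finitely many elements of $A$.*

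### B. Width Analysis

We first identify the infinite-width optimum.

**Theorem III.2.** *Let $\eta$ be regular. For every problem, $F_\infty$ is attained by a finite augmented network with at most $N-1$ linear units in each hidden layer.*

By (3), this network is optimal among augmented networks of all widths. Linear units thus give a plateau for every regular activation. The next theorem decides when they can be dispensed with.

**Theorem III.3.**

*(a) If $\eta$ is regular and satisfies $(\star)$, every problem has a plateau. If moreover $\eta$ is affine with slope $\pm S$ on an interval, then $F_\infty$ is attained by a finite ordinary network.*

*(b) Let $\eta$ be any Lipschitz activation violating $(\star)$. Fix any depth, any $\lambda>0$ and two distinct inputs, and use the squared loss. For all scalar targets sufficiently far apart, $F_m>F_\infty$ for every $m$.*

For regular activations, $(\star)$ is therefore necessary and sufficient at each depth. In particular, every ELU problem has an $m_0$ such that, at all widths $m\ge m_0$, some global minimizer has at most $m_0$ nonzero units per layer.

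For peaked activations, a minimizer may have no zero unit at all.

**Theorem III.4.** *Let $\eta$ be peaked. Suppose that the inputs are not all equal, and put $X=PU/\|PU\|_{\rm op}$.*

*(a) There is $c>0$, depending only on $\eta$, with the following property. If $\|XX^\top-P\|_{\rm op}\le c/N$, then for every depth, width, $C^1$ loss and $\lambda>0$, a global minimizer with nonconstant output has no zero unit in its first hidden layer.*

*(b) For arbitrary such inputs, take $L=3$, the squared loss and any $\lambda>0$. There is a nonempty open set of target vectors $v\in\mathbb R^N$ for each of which, at all sufficiently large widths, no global minimizer has a zero unit.*

Part (a) allows arbitrary labels. Its hypothesis holds for equidistant inputs, such as one-hot vectors, and for small perturbations of them. For tanh and sigmoid, minimizers exist at every width, because a unit whose bias diverges becomes constant and can be replaced by a zero unit.

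The last theorem gives the price of keeping only $m$ units.

**Theorem III.5.** *Let $\eta$ be tame and peaked of order $q$. Every problem with a locally Lipschitz loss satisfies $F_m-F_\infty=O(m^{-q/2})$. The problems in Theorem III.4(b) satisfy $F_m-F_\infty=\Theta(m^{-q/2})$.*

The constants depend on the problem.

## IV. Related Work

Yaguchi *et al.* [1] analyzed the decay of an inactive weight under Adam. Mehta *et al.* [2] related the same sparsity experimentally to selective features. Both concern how an optimizer produces zeros, whereas we study whether zeros are compatible with optimality.

For homogeneous activations and one hidden layer, weight decay is equivalent to an $\ell_1$ penalty on units [8], and such penalties have finitely supported solutions [9]. Jacot *et al.* [3] proved that deep homogeneous networks reach a plateau by width $N(N+1)$. Shenouda *et al.* [4] obtained related bounds through vector-valued variation spaces. We borrow from [3] the reformulation of the objective in terms of Gram matrices, and center it to handle unpenalized biases. In [3], the feasible Gram pairs form a translated convex cone. Here they form only an additive semigroup, whose closure has to be determined.

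Representer theorems for nonhomogeneous activations are known for other regularizers, notably variation norms [4], [5]. The closest is that of Nakhleh and Nowak [10]. They bound the width for a deep variation norm built from rescaled activations, and limiting activations appear in their minimizers much as linear units do in ours. Such bounds do not transfer to (1), as Proposition V.1 shows. A recent preprint [11] bounds the number of *distinct* first-layer neurons under weight decay. That is a different quantity, since duplicates of a nonhomogeneous unit generally cannot be merged at the same cost.

Approximating the identity by a magnified piece of the activation, as in (2), is a standard device; see for example [12]. To our knowledge, the criterion $(\star)$ and the exact finite-width theorem for (1) without homogeneity are new.

## V. Examples

### A. Common Activations

Table I applies the theorems. Its entries for ReLU, ELU, tanh and sigmoid agree with the split observed in [1]. Those runs used batch normalization and need not have reached global minima, so our theorems do not imply their outcome.

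**Table I. Plateaus for common activations.**

| Activation | Steepest slope | Plateau for every problem? |
|---|---|---|
| ReLU, leaky ReLU | on a half-line | yes (cf. [3], [4]) |
| ELU (standard, $\alpha=1$) | on a half-line | yes, attained |
| ReLU6, hard-tanh | on an interval | yes, attained |
| softplus | at $+\infty$ | yes, as an infimum |
| tanh, sigmoid, GELU, SiLU | at one point | no; sharp rate $1/m$ |
| softsign | at one point | no; sharp rate $1/\sqrt m$ |
| SELU, hard-swish | at one side of a corner | no |

Saturation does not decide the outcome. Hard-tanh and tanh both saturate and fall on opposite sides, while leaky ReLU never saturates and has a plateau.

### B. The Number of Surviving ELU Units

The ELU is $\eta(z)=z$ for $z\ge0$ and $\eta(z)=\alpha(e^z-1)$ for $z<0$, where $\alpha>0$. Theorem III.3 does not bound the start of the plateau in terms of $N$. In contrast with ReLU, no such bound exists.

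**Proposition V.1.** *Take $L=3$, scalar inputs and outputs, the squared loss and any $\lambda>0$.*

*(a) Let $\alpha=1$. For every integer $M\ge1$, there are six samples for which the plateau starts exactly at width $M$. At every width $m\ge M$, every global minimizer has exactly $M$ nonzero units.*

*(b) For every $\alpha\ne1$, some dataset has no plateau.*

In (a), the smooth objective alone forces exact sparsity, with a number of survivors independent of the width. Part (b) shows that the assumption on corners cannot be dropped: for $\alpha<1$, the ELU satisfies $(\star)$ but is curved on one side of its corner.

## VI. Conclusions

For regular activations, the $L_2$-regularized objective always has a finite optimal width exactly when the activation is straight where it is steepest. Otherwise, arbitrarily many units may be spent on imitating a linear map, and at most $N-1$ linear units per layer remove this need. These results concern optimal values and global minimizers of fully connected networks. They leave open whether Adam finds the sparse minimizers, and how batch normalization changes the picture.

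## References

[1] A. Yaguchi, T. Suzuki, W. Asano, S. Nitta, Y. Sakata, and A. Tanizawa, "Adam induces implicit weight sparsity in rectifier neural networks," *ICMLA*, 2018.

[2] D. Mehta, K. I. Kim, and C. Theobalt, "On implicit filter level sparsity in convolutional neural networks," *CVPR*, 2019.

[3] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel, "Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity," *NeurIPS*, 2022.

[4] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak, "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *JMLR*, vol. 25, 2024.

[5] R. Parhi and R. D. Nowak, "Deep learning meets sparse regularization: A signal processing perspective," arXiv:2301.09554, 2023.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] A. J. Wilkie, "A theorem of the complement and some new o-minimal structures," *Selecta Mathematica*, vol. 5, 1999.

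[8] B. Neyshabur, R. Tomioka, and N. Srebro, "In search of the real inductive bias: On the role of implicit regularization in deep learning," *ICLR Workshop*, 2015.

[9] S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu, "$\ell_1$ regularization in infinite dimensional feature spaces," *COLT*, 2007.

[10] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546, 2026.

[11] "The role of weight decay in training data reconstruction from feature-learning networks," arXiv:2612.09583, 2026.

[12] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

## Appendices

### A. Series in a Definable Set (Lemma III.1)

The spaces $\operatorname{span}\{a_k:k\ge J\}$ decrease with $J$, so they stabilize at some $V$. After setting aside finitely many terms, we may assume that every tail spans $V$. If $V=\{0\}$, we are done. Otherwise, partition $A\cap V$ into finitely many cells, and let $T_k\subset V$ be the tangent space at $a_k$ to its cell.

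We claim that the $T_k$ together span $V$. If not, a nonzero linear functional $\varphi$ on $V$ vanishes on all of them. Each $a_k$ is then a critical point of the restriction of $\varphi$ to its cell. The critical set in each cell is definable, so it is a finite union of connected $C^1$ manifolds, and $\varphi$ is constant on each of these. Hence $\varphi(a_k)$ takes finitely many values. Since $a_k\to0$, we get $\varphi(a_k)=0$ for all large $k$. This contradicts the fact that every tail spans $V$.

Choose $n$ with $T_1+\dots+T_n=V$. The addition map from the product of the cells of $a_1,\dots,a_n$ to $V$ is a submersion at $(a_1,\dots,a_n)$. Its image therefore contains a neighborhood of $a_1+\dots+a_n$ in $V$. For large $J>n$, there are thus $a_1',\dots,a_n'\in A$ with

$$\sum_{k\le n}a_k'=\sum_{k\le n}a_k+\sum_{k>J}a_k.$$

Adding $a_{n+1}+\dots+a_J$ gives the required finite sum. ∎

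### B. The Infinite-Width Optimum (Theorem III.2)

In this proof, we allow linear units of any slope $s\in[0,S]$. Such a unit can be given slope $S$ by multiplying its outgoing weights by $s/S$, which does not increase $F$.

**Step 1: Gram pairs.** To a unit with preactivations $z\in\mathbb R^N$ and outputs $x\in\mathbb R^N$, associate

$$\Gamma(z,x)=(Pzz^\top P,\;Pxx^\top P).$$

The *size* of a pair is the trace of its first component. Define

$$\mathcal A=\{\Gamma(z,\eta(z)):z\in\mathbb R^N\},\qquad\mathcal B=\{\Gamma(z,sz):z\in\mathbb R^N,\ 0\le s\le S\}.$$

By (5), the norm of an element of $\mathcal A\cup\mathcal B$ is at most $1+S^2$ times its size. Let $\mathcal S$ be the set of finite sums of such elements.

Each hidden layer $l$ has a pair $(G_l,K_l)\in\mathcal S$, the sum over its units. Put $K_1=PUU^\top P$ and $G_L=PYY^\top P$. For positive semidefinite $K$ and $G$, define

$$\tau(K,G)=\sup_{\epsilon>0}\operatorname{tr}\left((K+\epsilon I)^{-1}G\right).$$

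This function is lower semicontinuous. It equals $\operatorname{tr}(K^+G)$ if $\operatorname{range}G\subset\operatorname{range}K$, and is infinite otherwise.

Let $H$ be the output matrix of layer $l-1$ and $Z$ the preactivation matrix of layer $l$. The equation $Z=HW+\mathbf 1b^\top$ holds for some $b$ exactly when $PZ=PHW$. The least value of $\|W\|_F^2$ over its solutions is $\tau(K_{l-1},G_l)$, with value $\infty$ when there is none. Every augmented network therefore satisfies

$$F\ge\Phi:=\mathcal L(Y)+\frac\lambda2\sum_{l=2}^L\tau(K_{l-1},G_l).$$

Conversely, any $Y$ and any pairs in $\mathcal S$ with $\Phi<\infty$ are realized by an augmented network with $F=\Phi$. To construct it, decompose each pair into units and solve for the minimum-norm weights.

**Step 2: Small units.** For a corner $t$, let $\psi_t$ be the positively homogeneous function whose two slopes are those of $\eta$ at $t$. Let $\mathcal D_0$ consist of $\mathcal B$ and all pairs $\Gamma(z,\psi_t(z))$ with $\min_iz_i\le0\le\max_iz_i$.

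The set $\mathcal D_0$ is a cone whose elements of size one form a compact base. The set $\mathcal D$ of its finite sums is the cone over the compact convex hull of that base, so it is a closed convex cone. Moreover, $\mathcal D\subset\mathcal S$. Indeed, regularity gives, for large integers $k$,

$$\Gamma(z,\psi_t(z))=k\,\Gamma(z',\eta(z')),\qquad z'=t\mathbf 1+z/\sqrt k.$$

There is a function $\epsilon(\delta)$, tending to zero as $\delta\to0$, such that

$$\operatorname{dist}\left(\Gamma(z,\eta(z)),\mathcal D\right)\le\epsilon(\delta)\|Pz\|^2\quad\text{when }\|Pz\|\le\delta.\tag{6}$$

To see this, note that $[\min_i z_i,\max_i z_i]$ has length at most $2\delta$. If it contains a corner and $\delta$ is small, the pair belongs to $\mathcal D_0$. Otherwise, it lies in one of the finitely many intervals into which the corners divide $\mathbb R$. On each of these, $\eta'$ is uniformly continuous, because it is continuous and has finite limits at both ends. With $\bar z$ the mean of $z$, we obtain

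$$\|P\eta(z)-\eta'(\bar z)Pz\|=o(1)\|Pz\|$$

uniformly as $\delta\to0$. Since $\Gamma(z,sz)=\Gamma(z,|s|z)$, this proves (6).

**Step 3: $\mathcal S$ is closed.** First, $\mathcal A\cup\mathcal B$ is closed. Closedness of $\mathcal B$ is immediate. For a convergent sequence in $\mathcal A$, pass to a subsequence on which $Pz$ converges and $\bar z$ converges in $[-\infty,\infty]$. If the latter limit is finite, the limiting pair is in $\mathcal A$. Otherwise it is in $\mathcal B$, since $\eta'$ has limits at infinity.

Now let $Q_j\in\mathcal S$ converge to $Q$, and let $B$ bound their sizes. Write $Q_j=\sum_kQ_{j,k}$ with terms in $\mathcal A\cup\mathcal B$, ordered by decreasing size and padded with zeros. The $k$th term has size at most $B/k$. Along a diagonal subsequence, $Q_{j,k}\to E_k\in\mathcal A\cup\mathcal B$ for every $k$. Fatou's lemma gives $\sum_k\|E_k\|<\infty$.

Distance to a convex cone is subadditive, so (6) yields

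$$\operatorname{dist}\Big(Q_j-\sum_{k\le J}Q_{j,k},\,\mathcal D\Big)\le B\,\epsilon\big(\sqrt{B/J}\big).$$

Letting $j\to\infty$ and then $J\to\infty$ shows that $Q-\sum_kE_k\in\mathcal D$. The terms $E_k\in\mathcal B$ sum to an element of $\mathcal D$. The remaining terms lie in the definable set $\mathcal A$, so by Lemma III.1 their sum is a finite sum of elements of $\mathcal A$. Thus $Q\in\mathcal S$.

**Step 4: Attainment.** Take a minimizing sequence among augmented networks of all widths. The Frobenius norms of its weight matrices are bounded. By (5) and induction over layers, its Gram pairs and $PY$ are bounded too. Our assumption on $\mathcal L$ lets us choose the output biases so that $Y$ is bounded.

Pass to a convergent subsequence of the Gram pairs and $Y$. By Step 3 and lower semicontinuity of $\Phi$, the limit is realized by an optimal augmented network. Its value is at most $F_\infty$, and equals $F_\infty$ by (3).

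Finally, give all linear units slope $S$. Those in one layer contribute a pair $(G,S^2G)$ with $\operatorname{rank}G\le N-1$. An eigendecomposition represents this pair by at most $N-1$ linear units, and Step 1 supplies the weights. ∎

### C. The Criterion (Theorem III.3)

**(a)** Take the network of Theorem III.2. Let $B$ strictly exceed the absolute preactivations of its linear units on all samples. With $t$ as in $(\star)$, fix $k$ such that $B/\sqrt k\le t/2$.

Choose intervals of length $t$, with midpoints $b_j$, whose secant slopes tend to $\pm S$. The function $s\mapsto Ss\mp\eta(b_j+s)$ is nondecreasing, and its total increase on $[-t/2,t/2]$ tends to zero. Hence $\eta_{k,b_j}(z)\to Sz$ uniformly on $[-B,B]$.

Splitting now gives ordinary networks of one fixed width, with the original penalty. By induction over layers, their outputs converge to the original outputs. This proves the plateau. If $\eta$ is affine with slope $\pm S$ on an interval, using that interval makes the replacement exact.

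**(b)** Let $d=\|u_1-u_2\|$, $\Delta=|v_1-v_2|$ and $n=L-1\ge2$. For a network, put $\rho^2=\frac1n\sum_l\|W^{(l)}\|_F^2$. Its two outputs satisfy

$$|y_1-y_2|\le dS^{n-1}\prod_l\|W^{(l)}\|_F\le dS^{n-1}\rho^n.\tag{7}$$

For $0<\chi\le1$, define

$$\phi_\chi(\rho)=\tfrac14\left(\Delta-\chi dS^{n-1}\rho^n\right)_+^2+\tfrac12\lambda n\rho^2.$$

Then $F\ge\phi_1(\rho)$. A chain of linear units with equal weight norms attains $\min\phi_1$, so (3) gives $F_\infty=\min\phi_1$. Fitting the targets exactly costs $O(\Delta^{2/n})$. For large $\Delta$, we therefore have $F_\infty<\Delta^2/4=\phi_1(0)$.

Suppose that a sequence of networks of fixed width $m$ has $F\to F_\infty$. Their weights are bounded, and $|y_1-y_2|$ is eventually bounded away from zero. So is the norm of $\zeta=W^{(2)\top}(u_1-u_2)$. Its largest coordinate thus satisfies $|\zeta_k|\ge\|\zeta\|/\sqrt m\ge t_0$ for a fixed $t_0>0$.

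At least half of any interval of length $t\ge t_0$ can be filled by nonoverlapping intervals of length $t_0$. Hence

$$\omega(t)\le S':=\tfrac12\left(S+\omega(t_0)\right)<S\qquad(t\ge t_0).$$

The two outputs of the first hidden layer are consequently at distance at most $\chi S\|\zeta\|$, where $\chi^2=1-(1-S'^2/S^2)/m<1$. This improves (7) by the factor $\chi$, so $F\ge\min\phi_\chi$. However,

$$\phi_\chi(\rho)=\phi_1(\chi^{1/n}\rho)+\tfrac12\lambda n(1-\chi^{2/n})\rho^2>F_\infty$$

for every $\rho\ge0$, and $\phi_\chi$ attains its minimum. This is a contradiction. ∎

### D. Peaked Activations (Theorems III.4 and III.5)

Put

$$\sigma=\|PU\|_{\rm op},\qquad\mu=\frac\lambda{S\sigma},\qquad\gamma=\frac{c_16^{-q}}{8N},\qquad\delta=\frac\gamma{16c_2}.$$

Condition (4) implies $c_1\le\min(1,c_2)$, so $\gamma<1$ and $\delta<1/2$.

**Lemma D.1.** *Suppose that $\|X^\top r\|\le1$ and $\|r-XX^\top r\|\le\delta$. Let $p=Pz=Xw$, and define*

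$$f=P\eta(z)/S,\qquad g=P(\eta'(z)\odot p)/S,$$

*where $\odot$ is the entrywise product. Then*

$$|r^\top f|\le(1-\theta)\|w\|,\qquad|r^\top g|\le(1+\theta)\|w\|$$

*for some $\theta$ with $\frac\gamma{16}\min\big(1,\frac{\|w\|}{2\sqrt N}\big)^q\le\theta\le\frac\gamma{16}$.*

*Proof.* Let $I=[\min_iz_i,\max_iz_i]$ and $h=\max_I\kappa$. By (4) and (5),

$$\|f-p\|\le c_2h\|p\|,\qquad\|g-p\|\le c_2h\|p\|,\qquad\|g\|\le\|p\|.$$

We next show that

$$\|f\|^2\le(1-\gamma h)\|p\|^2.\tag{8}$$

Pair each coordinate of $z$ with an extreme coordinate farthest from it. This gives at least $N-1\ge N/2$ index pairs, each spanning an interval $J\subset I$ with $|J|\ge|I|/2$.

Let $d_J$ and $d_I$ be the largest distances from $z_*$ to points of $J$ and $I$. Then $d_J\ge|J|/2\ge|I|/4$ and $d_I\le d_J+|I|/2\le3d_J$. On the quarter of $J$ next to its farthest endpoint, the distance to $z_*$ is at least $d_J/2$, so $\kappa\ge6^{-q}h$. The secant slope $s$ of $\eta/S$ across $J$ therefore satisfies $s^2\le|s|\le1-c_16^{-q}h/4$. By (5),

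$$\|p\|^2-\|f\|^2\ge c_16^{-q}h|I|^2/32.$$

Since $\|p\|^2\le N|I|^2/4$, this proves (8). The same variance bound gives $h\ge\min(1,\|p\|/\sqrt N)^q$.

If $\|p\|<\|w\|/2$, both correlations are at most $(1+\delta)\|p\|\le\frac34\|w\|$, and $\theta=\gamma/16$ works. Otherwise, put $e=r-XX^\top r$. For $y\in\{f,g\}$,

$$r^\top y=(X^\top r)^\top\left(w+X^\top(y-p)\right)+e^\top(y-p).$$

Because $\|X\|_{\rm op}=1$ and $Xw=p$,

$$\|w+X^\top(y-p)\|^2\le\|w\|^2-\|p\|^2+\|y\|^2.$$

In absolute value, the first term of $r^\top y$ is thus at most $(1-\gamma h/8)\|w\|$ for $y=f$, by (8), and at most $\|w\|$ for $y=g$. The second term is at most $\delta c_2h\|w\|=\gamma h\|w\|/16$. Take $\theta=\gamma h/16$. ∎

**A minimizer with a zero unit.** At a global minimizer, let $-\mu R$ be the derivative of the loss with respect to the preactivation matrix of layer 3. Stationarity in $b^{(3)}$ gives $PR=R$. We claim that if

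$$\|R-XX^\top R\|_{\rm op}\le\delta\tag{9}$$

and one unit of the first hidden layer is zero, then all units of that layer are zero.

Consider a unit of this layer with incoming weights $w$, outgoing weights $a$ and preactivations $z=Uw+b\mathbf 1$. Stationarity reads

$$\lambda a=\mu R^\top\eta(z),\qquad\lambda w=\mu U^\top(\eta'(z)\odot Ra),\qquad\mathbf 1^\top(\eta'(z)\odot Ra)=0.\tag{10}$$

For the zero unit, the first equation gives $a=0$. We can therefore move its bias to $z_*$ without changing $F$. Now give it weights $\epsilon\hat w$ and $\epsilon\hat a$, where $\hat w$ and $\hat a$ are unit vectors, and subtract $\epsilon\eta(z_*)\hat a$ from $b^{(3)}$. The objective changes by

$$\lambda\epsilon^2\left(1-\hat w^\top X^\top R\hat a\right)+o(\epsilon^2).$$

Optimality forces $\|X^\top R\|_{\rm op}\le1$.

Suppose that another unit has $w\ne0$. Then $a\ne0$ by (10), and Lemma D.1 applies with $r=Ra/\|a\|$ and $Pz=X(\sigma w)$. Take inner products of the first two equations of (10) with $a$ and $w$, using the third to center $Uw$. This gives

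$$\|a\|^2=\frac{\|a\|}\sigma r^\top f\le(1-\theta)\|a\|\|w\|,\qquad\|w\|^2=\frac{\|a\|}\sigma r^\top g\le(1+\theta)\|a\|\|w\|.$$

Multiplying yields $1\le1-\theta^2$ with $\theta>0$, which is impossible. The claim follows.

**Proof of Theorem III.4(a).** Assume that $\|XX^\top-P\|_{\rm op}\le\delta/2$, a bound of the form $c/N$. If there is a zero unit, we showed without using (9) that $\|X^\top R\|_{\rm op}\le1$. Since $PR=R$, it follows that $\|R\|_{\rm op}\le(1-\delta/2)^{-1/2}\le2$. Thus (9) holds, and the claim shows that the output is constant. ∎

**Proof of Theorem III.4(b).** For $v\in\mathbb R^N$, let $r$ be the Euclidean projection of $Pv/\mu$ onto the closed convex set $\{r:Pr=r,\ \|X^\top r\|\le1\}$. Consider the targets satisfying

$$\|X^\top v\|>\mu,\qquad\|r-XX^\top r\|<\delta.$$

They form an open set, by continuity of the projection. If $e$ is a unit top left singular vector of $X$, this set contains $v=te$ for all $t>\mu$, because then $r=e$.

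Fix $v$ in this set. The optimality conditions for the projection give $\|X^\top r\|=1$ and

$$Pv-\mu r=TXX^\top r\quad\text{for some }T>0.$$

Put $F_*=\mu r^\top v-\frac12\mu^2\|r\|^2=\mu T+\frac12\mu^2\|r\|^2$. A single linear unit with $w=aX^\top r$ and $S\sigma a^2=T$, together with a suitable output bias, has output $v-\mu r$ and objective $F_*$.

For any ordinary network with output $y$, completing the square gives

$$F-F_*=\tfrac12\|v-y-\mu r\|^2+\frac\lambda2\sum_k(a_k^2+\|w_k\|^2)-\mu r^\top y.$$

Lemma D.1, applied to $\sigma w_k$, gives $\mu r^\top y\le\lambda\sum_k(1-\theta_k)|a_k|\|w_k\|$. Hence

$$F-F_*\ge\tfrac12\|v-y-\mu r\|^2+\frac\lambda2\sum_k\theta_k\|w_k\|^2.\tag{11}$$

Together with (3), this shows that $F_\infty=F_*$.

By (11), the residuals $R=(v-y)/\mu$ of minimizers converge to $r$ as $m\to\infty$, uniformly over minimizers. For large $m$, (9) therefore holds. Also $Py\to TXX^\top r\ne0$, so the output is nonconstant. The claim excludes zero units. ∎

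**Proof of Theorem III.5.** For the lower bound, continue with the preceding problem. By (11), there is $\epsilon_0>0$ such that $\|Py\|$ is bounded away from zero among all networks with $F\le F_*+\epsilon_0$. For these networks, $\sum_ka_k^2$ is bounded and

$$\|Py\|^2\le S^2\sigma^2\sum_ka_k^2\sum_k\|w_k\|^2.$$

Thus $\sum_k\|w_k\|^2\ge c_0$ for some $c_0>0$ independent of $m$. The units with $\|w_k\|^2\ge c_0/(2m)$ contribute at least $c_0/2$ to this sum. By Lemma D.1, each of them has $\theta_k=\Omega(m^{-q/2})$. Inequality (11) now gives $F_m-F_\infty=\Omega(m^{-q/2})$.

For the upper bound, note that $\eta$ is tame and $C^1$, hence regular. Take the network of Theorem III.2, with at most $m_0$ ordinary units per layer. For large $m$, split each linear unit into $k=\lfloor(m-m_0)/N\rfloor$ units at $b=z_*$. By (4),

$$|\eta_{k,z_*}(z)-Sz|\le Sc_2|z|^{q+1}k^{-q/2}.$$

All activations involved are $S$-Lipschitz, so the outputs change by $O(k^{-q/2})$. The penalty is unchanged, and the loss is locally Lipschitz. ∎

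### E. The ELU Examples (Proposition V.1)

With one hidden ELU layer, the infimum is attained at every finite width. Along a minimizing sequence, the weights are bounded. A large positive bias can be lowered to a bounded value by adjusting the output bias, and a unit whose bias tends to $-\infty$ can be replaced in the limit by a zero unit.

Let $\alpha\le1$, so that $S=1$. Given a function $g$ and inputs including $0$ and $1$, use the targets $g(u)$, except that the target at $1$ is $g(1)+\lambda$ and the target at $0$ is $g(0)-\lambda$. Expanding the loss gives

$$F=F_*+\tfrac12\|y-g\|^2+\lambda\sum_k\Big[\tfrac12(a_k^2+w_k^2)-a_k\big(\eta(w_k+b_k)-\eta(b_k)\big)\Big],\tag{12}$$

where $F_*=\lambda^2+\lambda(g(1)-g(0))$ and the norm is over the samples.

Every bracket is nonnegative. For a nonzero unit, it vanishes exactly when $a_k=w_k$, $b_k\ge0$ and $b_k+w_k\ge0$. A network with $F=F_*$ therefore has only such nonzero units, interpolates $g$, and satisfies

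$$\sum_kw_k^2=g(1)-g(0).\tag{13}$$

**(a)** Choose $s\ge2$ with $Mse^{-s}\le1/2$. Use the inputs $1,0,-1,-2,-3,-4$ and $g(u)=Ms\,\eta(su)$. Then $M$ units with $(a,w,b)=(s,s,0)$ attain $F_*$.

Consider any network attaining $F_*$. Each nonzero unit contributes a function $\varphi(u)=w\,\eta(wu+b)$ with

$$\varphi'(u)=w^2\min(1,e^{wu+b})>0.$$

Define

$$d_i=\varphi(-i)-\varphi(-i-1)\quad(i=1,2,3),\qquad Q=d_1-2e^sd_2+e^{2s}d_3.$$

For $g$ in place of $\varphi$, we have $d_1<1/2$ and $Q=0$. Hence every nonzero unit has $0<d_1<1/2$, and the values of $Q$ sum to zero. There are two cases.

- If $b\le w$, then $w>0$ and the unit is in its exponential regime for $u\le-1$. Thus $Q=d_1(1-e^{s-w})^2\ge0$, with equality only if $w=s$.
- If $b>w$, then $\varphi'(-1)=w^2$. Since $\log\varphi'$ is $|w|$-Lipschitz, $d_1\ge|w|(1-e^{-|w|})$, which forces $|w|<1$. The same Lipschitz bound gives $d_3\ge d_2/e$. As $e^{s-1}>2$, we obtain $Q\ge d_1>0$.

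Every nonzero unit must therefore have $w=s$. By (13), there are exactly $M$ of them. Since the infimum is attained at each width, $F_m>F_*$ for $m<M$.

**(b)** For $\alpha>1$, condition $(\star)$ fails and Theorem III.3(b) applies. For $\alpha<1$, use the inputs $1,0,-1,-2$ and $g(u)=\max(u,\alpha u)$. With $k$ units having $a=w=k^{-1/2}$ and $b=0$, all brackets in (12) vanish, and $y\to g$ as $k\to\infty$. Hence $F_\infty=F_*$.

Suppose that a finite network attains $F_*$. Its units with $w>0$ are convex functions of $u$, and those with $w<0$ are affine for $u\le1$. Their sum takes collinear values at $-2,-1,0$, so each is affine on $[-2,0]$. Each nonzero unit is thus in its linear regime there. By (13),

$$y(0)-y(-1)=\sum_kw_k^2=1,$$

whereas $g(0)-g(-1)=\alpha$. This contradiction shows that there is no plateau. ∎
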